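# Consensus without Memory for the Riemannian Center of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we show that average consensus, in its original sense, is possible on curved spaces. Each agent holds one point of the manifold, initialized at its datum. It stores nothing else and reacts only to the current states of its neighbors. For every compact Riemannian manifold and every strongly connected network, we construct a smooth time-periodic protocol of this kind that converges at a linear rate to the exact global Riemannian Center of Mass (RCM), for almost all data. On Lie groups with an undirected network, relative measurements suffice. On noncompact manifolds, the result holds on compact sets of regular data. We then prove that time dependence cannot be avoided: on a network of diameter at least six, a time-invariant protocol can reach the RCM only where the manifold is flat. The construction rests on an exact realization theorem: every diffeomorphism of the compact joint state space that is isotopic to the identity is the time-one map of a smooth nearest-neighbor protocol.

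**Index Terms**—Consensus on Manifolds, Riemannian Center of Mass, Karcher Mean, Time-Varying Feedback, Multiagent Systems

## I. Introduction

Linear average consensus asks very little of an agent. The agent starts at its measurement, moves in response to its neighbors, and keeps no record of where it started. The network still ends at the exact average, because the average is conserved along the way. For attitudes, subspaces and covariance matrices, the average is replaced by the Riemannian Center of Mass (RCM), also called the Karcher or Fréchet mean [1].

Consensus protocols have been extended to manifolds [2], [3], but Tron, Afsari and Vidal [3] observed that their intrinsic protocol does not conserve the RCM and generally agrees on another point. The methods that do reach the RCM give the agents memory. The method of [4] stores the data and runs an inner consensus loop. Kraisler, Talebi and Mesbahi [5] removed that loop on Lie groups by gradient tracking, in which each agent keeps its datum and a Lie algebra variable besides its state. They proved convergence in the Euclidean case. Sahinoglu, Cai and Shahrampour [6] recently proved linear convergence of a tracking method on embedded manifolds, assuming that the iterates stay in a convex ball. Outside such a ball the RCM cost can have spurious local minima, and gradient protocols may even fail to agree [7].

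The problem stated in [5] has no auxiliary variable. It asks for a law $\dot x_i=F_i(t,x_i,x_j:j\sim i)$ that steers the agents to the RCM, and the authors want a linear rate and no consensus subroutine. If the data may enter only through the initial condition, this is the question of whether average consensus itself survives curvature. In this paper, we give a two-part answer.

1. A smooth **time-periodic** law exists on every compact manifold and every strongly connected network. It converges at a linear rate to the global RCM from almost every initial condition, with no convexity assumption.
2. A **time-invariant** law does not exist, at any rate of convergence, once the network has diameter at least six and the manifold is not flat.

This parallels the results of Brockett [8] and Coron [9] on stabilization. Here, however, the target is an unknown nonlinear function of all the initial states, and the protocol must preserve it exactly. We achieve this by proving that nearest-neighbor flows realize every diffeomorphism isotopic to the identity.

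The closest earlier result is due to Costello and Egerstedt [10], who showed that time-varying linear local rules realize exactly the linear maps of positive determinant. For nonlinear maps, Lie bracket methods give approximate realization, as in Agrachev and Sarychev [11]. Agrachev and Caponigro [12] obtain exact realization, but they multiply the given fields by arbitrary functions of the whole state, which a network does not permit. Our proof combines the classical commutator formula for flows [13] with a smoothing iteration of Nash–Moser type [14]. The result is an existence theorem, and we make no claim of computational efficiency.

In §II we state the problem and recall the geometry. In §III we describe the protocol. The theorems and their proofs are in §IV, two examples are in §V, and §VI concludes.

## II. Problem Statement and Background

Let $\mathcal M$ be a connected, complete Riemannian manifold without boundary, of dimension $n\ge1$. Let $G$ be a directed graph on $[N]=\{1,\dots,N\}$, with $N\geq 2$. We write $j\to i$ if agent $i$ observes agent $j$, and call $G$ undirected if this relation is symmetric. A *protocol* is a system

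$$\dot x_i=F_i(t,\,x_i,\,x_j:j\to i),\qquad x_i(0)=z_i\in\mathcal M, \tag{1}$$

in which the maps $F_i$ do not depend on the data $\mathbf z=(z_1,\dots,z_N)$. The goal is to steer every $x_i$ to the RCM of $\mathbf z$. Strong connectivity of $G$ is necessary, since $x_i(t)$ cannot depend on $z_j$ unless a path leads from $j$ to $i$.

### A. Riemannian Geometry

Give $\mathcal M^N$ the product metric, and let $\mathcal A=\{(p,\dots,p):p\in\mathcal M\}$ be the agreement submanifold. The distance $\rho$ to $\mathcal A$ satisfies

$$\rho(\mathbf z)^2=\min_{p\in\mathcal M}\sum_{i=1}^N \mathrm d(p,z_i)^2 .$$

When the minimizer is unique we denote it by $\bar z=\mathrm{RCM}(\mathbf z)$. Then $\bar{\mathbf z}=(\bar z,\dots,\bar z)$ is the point of $\mathcal A$ nearest to $\mathbf z$.

Call $\mathbf z$ *regular* if it is joined to $\mathcal A$ by a unique shortest geodesic and is not a focal point of $\mathcal A$ along that geodesic. The set $\Omega$ of regular data is the complement of the cut locus of $\mathcal A$. We use the following standard facts on the cut locus of a closed submanifold; see, e.g., [15].

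- The set $\Omega$ is open, contains $\mathcal A$, and has a complement of measure zero.
- The function $\rho^2$ and the nearest-point map are smooth on $\Omega$.
- The shortest geodesic from a point of $\Omega$ to $\mathcal A$ stays in $\Omega$.

Let $r^*=\frac12\min(\mathrm{inj}\,\mathcal M,\pi/\sqrt\Delta)$, where $\Delta$ bounds the sectional curvature from above and $\pi/\sqrt\Delta=\infty$ if $\Delta\le0$. Suppose the data lie in an open ball $\mathcal B$ of radius less than $r^*$. By [1] and [16, Thm. 2.6], the RCM is then unique, lies in $\mathcal B$, is a nondegenerate minimum, and is the only solution $p\in\mathcal B$ of

$$\sum_{i=1}^N\log_p z_i=0. \tag{2}$$

Thus $\mathbf z\mapsto(\log_{\bar z}z_i)_i$ is a smooth right inverse of the normal exponential map of $\mathcal A$, and $\mathcal B^N\subset\Omega$. In particular, all the data allowed in [5] are regular.

### B. Vector Fields and Lie Groups

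We regard vector fields as derivations and write $e^{sV}$ for the flow of $V$. A *bracket of length $l$* is an iterated Lie bracket of $l$ fields, called its *entries*. On a compact manifold, $\|\cdot\|_r$ is a fixed $C^r$ norm, and $\|V\|_0$ is the maximal Riemannian length of $V$. Maps are measured through a fixed Euclidean embedding. For a field $W$ on $\mathcal M$, we write $W^i$ for its action on the $i$th factor of $\mathcal M^N$.

On a Lie group with Lie algebra $\mathfrak g$ we use matrix notation. For $\xi\in\mathfrak g$, set $L_\xi(y)=y\xi$ and $R_\xi(y)=\xi y$. A protocol is invariant under simultaneous left translation of all agents exactly when it has the form

$$\dot x_i=x_i\,\xi_i(t,\;x_i^{-1}x_j:j\to i),\qquad \xi_i\in\mathfrak g. \tag{3}$$

Such a protocol needs only relative measurements.

## III. The Protocol and its Derivation

In this section $\mathcal M$ is compact. We first write down a centralized flow that conserves the RCM, and then explain how neighbors can reproduce it.

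### A. A Centralized Reformulation

On $\Omega$, let $Z=-\frac12\nabla\rho^2$. Its $i$th component is $\log_{x_i}\mathrm{RCM}(\mathbf x)$.

To extend $Z$, take smooth functions $\beta_0,\beta_1,\dots$ with values in $[0,1]$ and compact supports in $\Omega$. Choose them so that $\beta_0=1$ near $\mathcal A$ and the sets $\{\beta_l>0\}$, $l\ge1$, cover $\Omega$. Put

$$\chi=\beta_0+(1-\beta_0)\sum_{l\ge1}a_l\beta_l,$$

where $a_l>0$ and $a_l(\|\beta_l\|_l+\|\beta_lZ\|_l)\le2^{-l}$. Then $\chi>0$ on $\Omega$, and $\chi Z$ extends by zero to a smooth field on $\mathcal M^N$.

Fix $\lambda>0$ and let $\Phi_t$ be the flow of $\lambda\chi Z$. It fixes $\mathcal A$ pointwise. For $\mathbf z\in\Omega$, the point $\Phi_t(\mathbf z)$ moves along the shortest geodesic from $\mathbf z$ to $\bar{\mathbf z}$, with $\dot\rho=-\lambda\chi\rho$. On this segment $\chi$ has a positive lower bound, and it equals one near the endpoint. Hence, for $t\geq0$,

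$$\mathrm{RCM}(\Phi_t\mathbf z)=\bar z,\qquad \mathrm d(\Phi_t\mathbf z,\bar{\mathbf z})\le Ce^{-\lambda t}\,\mathrm d(\mathbf z,\bar{\mathbf z}), \tag{4}$$

with $C$ uniform on compact subsets of $\Omega$.

This flow is not a protocol, because each velocity depends on all the states. We seek a $\tau$-periodic protocol whose period map is $\Phi_\tau$. An approximation of $\Phi_\tau$ would in general shift the RCM, and agents that have forgotten their data could not detect the shift.

### B. The Protocol

A *pairwise field* is a field $g(x_j)W^i$ with $j\to i$, where $g$ is a smooth function and $W$ is a smooth field on $\mathcal M$. It moves one agent in response to one neighbor.

**Algorithm 1.** Fix a small $\tau>0$, and set $\Psi=\Phi_\tau$ and $\Theta_0=\mathrm{id}$.

1. For $m=0,1,\dots$, write the remaining error $\Psi\circ\Theta_m^{-1}$ as $\mathbf x\mapsto\exp_{\mathbf x}Y_m(\mathbf x)$. Truncate $Y_m$ at a frequency $K_m$ and express the result by brackets of pairwise fields. Let $h_m$ be the corresponding product of commutators of flows, and put $\Theta_{m+1}=h_m\circ\Theta_m$.
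2. Schedule the flows in $h_m$ as smooth pulses during $[1-2^{-m},1-2^{-m-1}]$.
3. Apply the change of variables (10) below, which makes every agreement state an equilibrium.
4. Rescale $[0,1]$ to $[0,\tau]$ and repeat periodically.

These steps are carried out offline and do not involve the data. Online, each agent only integrates (1).

### C. Derivation of the Protocol

Embed $\mathcal M$ smoothly in $(-\pi,\pi)^D$. Let $u_1,\dots,u_D$ be the coordinate functions, and let $P_a$ be the orthogonal projection of the $a$th coordinate vector onto $T\mathcal M$. Then

$$\sum_aP_au_a=n,\qquad \sum_a(Wu_a)P_a=W$$

for every field $W$ on $\mathcal M$. Let $\phi,\psi$ be functions on $\mathcal M^N$ that do not depend on $x_i$, and let $j\ne i$. Expanding the brackets gives

$$n\,\phi W^i=\sum_a\big[\phi P_a^j,\;u_a(x_j)W^i\big], \tag{5}$$

$$(n+1)\,\phi\psi W^i=\sum_a\Big(\big[\phi P_a^i,\;\psi(u_aW)^i\big]-\big[\phi(u_aP_a)^i,\;\psi W^i\big]\Big). \tag{6}$$

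For (6) we use the classical identity $[P,uW]-[uP,W]=(Pu)W+(Wu)P$.

Identity (5) relays a dependence across an edge: if $j$ can react to $\phi$ and $i$ observes $j$, then $i$ can react to $\phi$. Identity (6) multiplies two dependences. Together they produce every Fourier mode of a vector field on $\mathcal M^N$, with a bracket length that does not grow with the frequency. This bound on the length lets the corrections in Algorithm 1 decay fast enough to fit smoothly into one period.

*Remark 1.* The agents need a common clock and use different rules. Their positions at multiples of $\tau$ lie on the shortest geodesics from $z_i$ to $\bar z$, which are intrinsic. The motion within a period depends on the auxiliary choices above.

## IV. Main Results

We first state the two positive results.

**Theorem 1 (RCM consensus without memory).** *Let $G$ be strongly connected and let $\lambda>0$.*

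*(a) If $\mathcal M$ is compact, there is a smooth time-periodic protocol, vanishing on $\mathcal A$, such that for every $\mathbf z\in\Omega$ and all $t\ge0$,*

$$\mathrm d(\mathbf x(t),\bar{\mathbf z})\le Ce^{-\lambda t}\,\mathrm d(\mathbf z,\bar{\mathbf z}). \tag{7}$$

*The constant $C$ is uniform on compact subsets of $\Omega$. At every multiple of the period, the RCM of the states equals $\bar z$.*

*(b) If $\mathcal M$ is a compact Lie group with a left-invariant metric and $G$ is undirected, the protocol in (a) can be taken of the form (3).*

*(c) If $\mathcal M$ is not compact, then for every compact $\mathcal K\subset\Omega$ there is a protocol with the properties in (a) for all $\mathbf z\in\mathcal K$.*

In (a), smoothness and periodicity bound the feedback and each of its derivatives for all time. The linear rate therefore does not come from growing gains.

**Theorem 2 (Exact realization).** *Let $\mathcal M$ be compact and $G$ strongly connected. A map $\Psi:\mathcal M^N\to\mathcal M^N$ is the time-one map of a smooth protocol if and only if it is a diffeomorphism smoothly isotopic to the identity.*

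Both theorems follow from a quantitative bracket condition. Let $X$ be a compact Riemannian manifold without boundary, possibly disconnected. Let $\mathcal S$ be a group of isometries of $X$, taken to be trivial unless stated otherwise. Let $\mathcal V$ be a set of smooth $\mathcal S$-invariant fields, closed under multiplication by real constants.

We say that $\mathcal V$ *generates polynomially* if there are integers $\ell,b\ge1$ and constants $C_r$ with the following property. For every $K\ge2$ and every smooth invariant field $Y$, there are $J\le K^b$ brackets $E_\nu$ of length at most $\ell$, and numbers $|c_\nu|\le K^b\|Y\|_0$, such that

$$\Big\|Y-\sum_{\nu=1}^Jc_\nu E_\nu\Big\|_0\le C_rK^{b-r}\|Y\|_r\qquad(r\ge b), \tag{8}$$

and every entry $V$ of these brackets satisfies

$$V\in\mathcal V,\qquad \|V\|_r\le C_rK^{r-1}\qquad(r\ge0). \tag{9}$$

We need three lemmas, which are proved at the end of this section.

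**Lemma 1.** *Suppose $\mathcal V$ generates polynomially, and let $\delta>0$. Every $\mathcal S$-equivariant diffeomorphism $\Psi$ sufficiently $C^\infty$-close to the identity is the time-one map of a field $F_t\in\mathcal V$ that is smooth on $\mathbb R\times X$, vanishes for $t\notin(0,1)$, and satisfies $\int_0^1\|F_t\|_1\,dt\le\delta$.*

**Lemma 2.** *If $\mathcal M$ is compact and $G$ is strongly connected, the pairwise fields generate polynomially on $\mathcal M^N$. The brackets can be chosen so that each has, for every agent $i$, an entry of the form $g(x_j)W^i$.*

**Lemma 3.** *In the setting of Theorem 1(b), let $\mathcal S$ be the group of simultaneous left translations. Consider the fields that move a single agent $i$ with velocity $g(x_i^{-1}x_j)\,x_i\xi$, where $j\to i$, $\xi\in\mathfrak g$ and $g$ is smooth. These fields generate polynomially.*

*Proof of Theorem 2.* The flow of a protocol is an isotopy, which proves necessity. Conversely, subdividing an isotopy writes $\Psi$ as a finite composition of diffeomorphisms as close to the identity as we wish. Lemmas 1 and 2 realize each factor. Run these protocols in succession and rescale time. ∎

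*Proof of Theorem 1.* (a) Fix a small $\delta$. Since $\Phi_\tau\to\mathrm{id}$ in $C^\infty$ as $\tau\to0$, Lemmas 1 and 2 give, for small $\tau$, a protocol $F$ whose flow $\Lambda_t$ satisfies $\Lambda_1=\Phi_\tau$. By Gronwall's inequality, $\Lambda_t$ is within $O(\delta)$ of the identity in $C^1$.

Agreement states return to their places at $t=1$, but they may move in between. To remove this motion, let $\gamma_{i,t}(p)$ be the $i$th component of $\Lambda_t(p,\dots,p)$. This map is $C^1$-close to the identity of $\mathcal M$, so it is a diffeomorphism. It equals the identity for $t\le0$ and for $t\ge1$, because $\Phi_\tau$ fixes $\mathcal A$. Put $\Gamma_t=\gamma_{1,t}\times\dots\times\gamma_{N,t}$. Then $\Gamma_t^{-1}\circ\Lambda_t$ is the flow of

$$\tilde F_i(t,\mathbf x)=(d\gamma_{i,t})^{-1}\big[F_i(t,\Gamma_t\mathbf x)-(\partial_t\gamma_{i,t})(x_i)\big]. \tag{10}$$

Since $\Gamma_t$ acts on each factor separately, $\tilde F$ is again a smooth protocol. It vanishes for $t\notin(0,1)$, its time-one map is $\Phi_\tau$, and its flow fixes $\mathcal A$ pointwise at all times.

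Rescale $\tilde F$ to $[0,\tau]$ and extend it periodically. The extension is smooth, and $\mathbf x(k\tau)=\Phi_{k\tau}(\mathbf z)$ for all integers $k\ge0$. So (4) gives the claims at these times. The flow maps within one period are uniformly Lipschitz and fix $\bar{\mathbf z}$, which gives (7) at all times.

(b) The set $\Omega$ and the field $Z$ are invariant. Averaging the functions $\beta_l$ over the group makes $\chi$ invariant too, so $\Phi_\tau$ is equivariant. Repeat (a) with Lemma 3 in place of Lemma 2. The maps $\gamma_{i,t}$ commute with left translations. Hence $\tilde F$ is invariant and has the form (3).

(c) The union $\mathcal K'$ of the shortest geodesics from $\mathcal K$ to $\mathcal A$ is a compact subset of $\Omega$. Take $\chi$ compactly supported in $\Omega$ and equal to one on $\mathcal K'$, so that (4) holds on $\mathcal K$. Choose a compact connected domain $\mathcal D\subset\mathcal M$ with smooth boundary such that $\chi$ is supported in $(\operatorname{int}\mathcal D)^N$.

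Let $\mathcal M'$ be the double of $\mathcal D$, with any metric. The field $\lambda\chi Z$ extends by zero to $(\mathcal M')^N$ and vanishes on the diagonal. Apply the construction in (a) to its flow. Trajectories from $\mathcal K$ lie in $\mathcal K'$ at multiples of $\tau$ and move by $O(\delta)$ in between. For small $\delta$, all their components therefore stay in a compact set $\mathcal D_1\subset\operatorname{int}\mathcal D$, on which the distances of $\mathcal M$ and $\mathcal M'$ are comparable.

Finally, multiply the $i$th rule by $\beta(x_i)\prod_{j\to i}\beta(x_j)$, where $\beta$ is smooth, supported in $\operatorname{int}\mathcal D$, and equal to one on $\mathcal D_1$. This defines a protocol on $\mathcal M$ with the same trajectories from $\mathcal K$. ∎

The protocol in Theorem 1 is designed for a given graph. If the states are read only once per period, the graph need not be known.

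**Proposition 1 (Unknown networks).** *Let $\mathcal M$ be compact, and fix $N$ and $\delta>0$. There are $\tau>0$ and smooth $\tau$-periodic rules, one for each agent and each possible set of observed agents, such that $\mathbf x(k\tau)=\Phi_{k\tau}(\mathbf z)$ on every strongly connected graph on $[N]$. The graph may change at multiples of $\tau$. Within each period, the state moves by at most $\delta$.*

*Proof.* Let $X$ consist of one copy of $\mathcal M^N$ for each strongly connected graph. Take an agent $i$, a set $\mathcal N$ of other agents, and a field $g(x_j)W^i$ with $j\in\mathcal N$. Define a field on $X$ that equals this field on the copies where $i$ observes exactly $\mathcal N$, and is zero on the other copies. Let $\mathcal V$ consist of all such fields.

Form the brackets of Lemma 2 for a graph $G$ from these fields, using the neighbor sets of $G$. On any other copy, some agent has a different neighbor set. One entry then vanishes on that copy, and so does the bracket. The copies can thus be treated separately in (8), and $\mathcal V$ generates polynomially. Apply Lemma 1 to the map that equals $\Phi_\tau$ on every copy, rescale time, and repeat periodically. ∎

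Next we show that curvature forces the protocol to depend on time. We assume no rate, no stability and no symmetry between agents.

**Theorem 3 (Time-invariant protocols).** *Suppose that $G$, with directions ignored, is connected and has diameter at least six. Let $\mathcal B$ be an open ball of radius less than $r^*$. If a time-invariant $C^1$ protocol steers every $\mathbf z\in\mathcal B^N$ to $\bar{\mathbf z}$, then the curvature vanishes on $\mathcal B$.*

*Proof.* By time invariance, the RCM is constant along trajectories in $\mathcal B^N$. Every agreement state in $\mathcal B^N$ is the limit of a trajectory, and hence is an equilibrium. We first show that many more quantities must be conserved.

Fix $o\in\mathcal B$. Choose $\eta>0$ so that, for all $p$ near $o$, the ball of radius $\eta$ about $p$ is a normal ball inside $\mathcal B$. Use the coordinates $y_i=\log_px_i$, with $|y_i|<\eta$, and put $S(\mathbf y)=\sum_i\dot y_i$. By (2), $S$ vanishes on the subspace $\Pi=\{\sum_iy_i=0\}$. The partial derivatives $\partial_{y_i}S$ therefore have a common value $Q(\mathbf y)$ on $\Pi$.

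Call two agents *far* if their graph distance is at least three. If $i$ and $k$ are far, no summand of $S$ depends on both, so $\partial_{y_i}S$ does not depend on $y_k$. Take agents $i_1,i_2$ at distance six, and let $c$ be the midpoint of a shortest path between them. Then $c$ is far from both, and every agent is far from at least one of them.

On $\Pi$ we have $Q=\partial_{y_{i_1}}S=\partial_{y_{i_2}}S$. So for any $k\ne c$, replacing $(y_k,y_c)$ by $(0,y_c+y_k)$ leaves $Q$ unchanged. Doing this for all $k\neq c$ shows that $Q=Q(0)$ on $\Pi\cap\{\sum_i|y_i|<\eta\}$.

Now let $\sum_j|y_j|<\eta/2$ and fix $i$. Subtracting $\sum_jy_j$ from the coordinate of an agent far from $i$ moves $\mathbf y$ into that set and does not change $\partial_{y_i}S$. Hence $S(\mathbf y)=Q(0)\sum_iy_i$ in this region. Agreement states are equilibria, so $Q(0)=0$. We conclude that, for every sufficiently small ball $U$ about $o$, the sum $\sum_i\log_px_i$ is conserved in $U^N$ for *every* $p\in U$.

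Let $U'$ be a concentric ball with closure in $U$. Each trajectory from $(U')^N$ stays in $\overline{U'}^{\,N}$ after some integer time $T$. For each $T$, the data with this property form a relatively closed set. By Baire's theorem, one of these sets has interior. Its image under the time-$T$ flow contains a product $O_1\times\dots\times O_N$ of open balls. Trajectories starting in this product stay in $U^N$, so passing to the limit gives

$$\sum_i\log_px_i=N\log_p\mathrm{RCM}(\mathbf x)\qquad(p\in U,\ x_i\in O_i).$$

Fix $p\in U$. For $q\in O_1$, the transition map $\theta=\log_q\circ\exp_p$ then satisfies

$$\sum_i\theta(y_i)=N\theta\Big(\frac1N\sum_iy_i\Big)\qquad(y_i\in\log_pO_i).$$

Differentiating gives $d\theta(y_1)=d\theta(y_2)$. Since $y_1$ and $y_2$ vary independently, $\theta$ is affine on $\log_pO_1$. Thus, on $O_1$, the chart $\log_p$ is an affine image of normal coordinates at $q$, and its Christoffel symbols vanish at $q$. This holds for all $q\in O_1$, so $O_1$ is flat. Since $o$ was arbitrary and $U$ arbitrarily small, the curvature vanishes on a dense subset of $\mathcal B$, and hence on $\mathcal B$. ∎

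Some condition on $G$ is needed in Theorem 3: on the complete graph, the field $\lambda\chi Z$ is itself a time-invariant protocol. We now prove the lemmas.

*Proof of Lemma 1.* Let $u$ be a Euclidean embedding of $X$. It is bi-Lipschitz on each component, and all the maps below preserve components.

*Step 1: one correction.* Let $Y$ be invariant, with $\epsilon=\|Y\|_0\le K^{-b}$, and put $\sigma=(K^b\epsilon)^{1/\ell}\le1$. We claim that there is a composition $h$ of at most $4^\ell K^b$ flows $e^{sV}$, with $V$ as in (9) and $|s|\le\sigma$, such that

$$\sup_x\mathrm d\big(h(x),\exp_xY(x)\big)\le CK^{4b}\epsilon^{1+1/\ell}+C_r'K^{b-r}\|Y\|_r \tag{11}$$

for all $r\ge b$. The constants do not depend on $K$ or $Y$.

By (9) and the Leibniz rule, $\|V_1\cdots V_qu\|_r=O_r(K^{r-1})$ for any entries $V_1,\dots,V_q$ with $1\le q\le\ell+1$. In particular, these functions are bounded in $C^1$ uniformly in $K$.

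Consider a term $c_\nu E_\nu$ of (8), with $E_\nu$ of length $l$. After changing the sign of one entry, we may assume $c_\nu\ge0$. Put $s=c_\nu^{1/l}$. Then $c_\nu\le\sigma^\ell$ and $s\le\sigma$. In $E_\nu$, replace each entry $V$ by the operator $f\mapsto f\circ e^{sV}$, and each Lie bracket by a group commutator. The result is an operator $f\mapsto f\circ g_\nu$, where $g_\nu$ is a composition of at most $4^\ell$ flows.

As a formal series in $s$, the operator attached to $V$ is $\sum_q s^qV^q/q!$. The commutator of $1+s^pA+\cdots$ and $1+s^qB+\cdots$ is $1+s^{p+q}[A,B]+\cdots$. So the series attached to $g_\nu$ is $1+s^lE_\nu+\cdots$.

Apply the flow operators to $u$ one at a time, using Taylor's formula up to total order $l$. Each remainder is bounded by a constant times $s^{l+1}\max\|V_1\cdots V_{l+1}u\|_0$. Later operators do not enlarge it, because they preserve the supremum norm. Since $s^{l+1}\le\sigma^{\ell+1}$, we obtain

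$$u\circ g_\nu=u+c_\nu E_\nu u+O(\sigma^{\ell+1}).$$

Let $h=g_J\circ\dots\circ g_1$. Each factor moves points by $O(\sigma^\ell)$, and the functions $E_\nu u$ are uniformly Lipschitz. Therefore

$$u\circ h=u+\sum_\nu c_\nu E_\nu u+O\big(J\sigma^{\ell+1}+J^2\sigma^{2\ell}\big).$$

The error is $O(K^{4b}\epsilon^{1+1/\ell})$. Combining this with (8) and $u(\exp_xY)=u(x)+(Yu)(x)+O(\epsilon^2)$ proves (11).

*Step 2: high derivatives.* Suppose $K\ge1$ and a time-dependent field $H_t$ satisfies $\int\|H_t\|_r\,dt\le C_rK^{r-1}$ for all $r\ge1$. Then its flow $\Theta$ satisfies

$$\|\Theta^{\pm1}\|_r=O_r(K^{r-1})\qquad(r\ge1). \tag{12}$$

To see this, extend $H_t$ to Euclidean space using a fixed tubular neighborhood. The derivative $D^r\Theta$ solves a linear equation with coefficient $DH_t$. The forcing is a sum of terms $D^qH_t(D^{r_1}\Theta,\dots,D^{r_q}\Theta)$ with $q\ge2$ and $r_1+\dots+r_q=r$. By induction on $r$, each term has time integral $O_r(K^{q-1}K^{r-q})$. Gronwall's inequality gives the bound for $\Theta$, and time reversal gives it for $\Theta^{-1}$.

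*Step 3: iteration.* Put

$$\kappa=1+\frac1{2\ell},\qquad \alpha_0=\ell(8b+4),\qquad K_m=K_0^{\kappa^m}\quad(m\ge-1),$$

with $K_0$ large. Start from $\Theta_0=\mathrm{id}$. Given $\Theta_m$, let $\epsilon_m=\sup_x\mathrm d(\Psi\Theta_m^{-1}x,x)$. We will maintain the bound $\epsilon_m\le K_m^{-\alpha_0}$. Under this bound,

$$Y_m(x)=\log_x\big(\Psi\Theta_m^{-1}x\big)$$

is a smooth invariant field with $\|Y_m\|_0=\epsilon_m$. Let $h_m$ be the map given by Step 1 for $Y_m$ and $K_m$, and set $\Theta_{m+1}=h_m\circ\Theta_m$. The left side of (11) is then exactly $\epsilon_{m+1}$.

We have $\sigma_m=(K_m^b\epsilon_m)^{1/\ell}\le K_m^{-7b-4}$. So, for large $K_0$, the times $|s|$ of the flows in $h_m$ add up to at most $K_m^{-1}$. We also take $K_0$ so large that $\sum_{m\ge0}K_m^{-1}\le\min(1,\delta/C_1)$.

By (9), Step 2 now applies to $\Theta_m$ with $K=K_{m-1}$. By the chain rule, $\|Y_m\|_r=O_r(K_{m-1}^{r-1})$ for $r\ge1$. Since $1-1/\kappa=1/(2\ell+1)$, estimate (11) becomes

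$$\epsilon_{m+1}\le CK_m^{4b}\epsilon_m^{1+1/\ell}+B_rK_m^{\,b-r/(2\ell+1)}\qquad(r\ge b). \tag{13}$$

Here $B_r$ is independent of $m$ and $K_0$, and depends on $\Psi$ only through a bound on $\|\Psi\|_r$.

For $\alpha\ge\alpha_0$, let $r(\alpha)=\lceil(2\ell+1)(b+\kappa\alpha+2)\rceil$. Because $\alpha/(2\ell)\ge4b+2$, inequality (13) gives the implication

$$\epsilon_m\le K_m^{-\alpha}\quad\Longrightarrow\quad\epsilon_{m+1}\le\big(C+B_{r(\alpha)}\big)K_m^{-2}K_{m+1}^{-\alpha}. \tag{14}$$

We make the choices in the following order. First require $\|\Psi\|_{r(\alpha_0)}\le\|\mathrm{id}\|_{r(\alpha_0)}+1$, which fixes $B_{r(\alpha_0)}$. Next enlarge $K_0$ so that $K_0^2\ge C+B_{r(\alpha_0)}$. Finally require $\epsilon_0\le K_0^{-\alpha_0}$. The two requirements on $\Psi$ hold in a $C^\infty$ neighborhood of the identity, and (14) with $\alpha=\alpha_0$ closes the induction.

The decay now improves by itself. Since $\kappa\le3/2$, we have $K_m^{-2}\le K_m^{-1/2}K_{m+1}^{-1}$. So if $\epsilon_m\le K_m^{-\alpha}$ for all large $m$, then (14) gives $\epsilon_m\le K_m^{-\alpha-1}$ for all large $m$. Thus $\epsilon_m$, and with it $\sigma_m$, decays faster than every power of $K_m$.

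*Step 4: scheduling.* Divide $[1-2^{-m},1-2^{-m-1}]$ into equal slots, one for each flow in $h_m$. Their length $\theta_m$ is at least $2^{-m-1}4^{-\ell}K_m^{-b}$. Fix a smooth function $\beta\ge0$ supported in $(0,1)$ with integral one. On the slot $[t_0,t_0+\theta_m]$ assigned to $e^{sV}$, set

$$F_t=\frac{s}{\theta_m}\,\beta\Big(\frac{t-t_0}{\theta_m}\Big)V.$$

On this slot, $\|\partial_t^qF_t\|_r=O_{q,r}(\sigma_m\theta_m^{-q-1}K_m^{r})$. This tends to zero as $m\to\infty$, by Step 3 and because $2^m\le K_m$ for large $m$. Hence $F$ extends smoothly by zero outside $(0,1)$.

The flow of $F$ at time $1-2^{-m}$ is $\Theta_m$, and $\Theta_m\to\Psi$ uniformly. So the time-one map is $\Psi$. Finally, $\int\|F_t\|_1\,dt\le C_1\sum_{m\ge0}K_m^{-1}\le\delta$. ∎

*Proof of Lemma 2.* Write $Y=\sum_{i,a}Y_{ia}P_a^i$, where $Y_{ia}$ is the derivative of $u_a(x_i)$ along $Y$. Extend each $Y_{ia}$ to the torus $(\mathbb R/2\pi\mathbb Z)^{ND}$ by a fixed tubular retraction and cutoff. This extension is bounded in every $C^r$ norm.

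Keep the Fourier modes whose frequencies are at most $K$ in each coordinate. There are $O(K^{ND})$ of them, with coefficients $O(\|Y\|_0)$. For $r>ND$, the discarded part is $O_r(K^{ND-r}\|Y\|_r)$. It therefore suffices to treat the fields

$$f_1(x_1)\cdots f_N(x_N)\,P_a^i, \tag{15}$$

where each $f_k$ is the sine or cosine of a linear form and $\|f_k\|_r=O_r(K^r)$.

Consider a field built from variable functions and fields on $\mathcal M$. Call it *available* if it is a linear combination of brackets of elements of $\mathcal V$ such that

- the number of brackets, their lengths and their coefficients do not depend on the variables, and
- the entries are $O_r(K^r)$ in every $C^r$ norm whenever the variables are.

Sums and brackets of available fields are available. Availability persists when a variable is multiplied by another variable or transformed by a fixed smooth tensor.

Here $\mathcal V$ is the set of pairwise fields. For $k\ne i$, the field $f_k(x_k)W^k$ is pairwise, with $g=1$. Apply (5) along a simple path from $k$ to $i$, with $\phi=f_k(x_k)$. This shows that $f_k(x_k)W^i$ is available. Now apply (6) repeatedly to multiply the $N-1$ factors with $k\ne i$, and take $W=f_iP_a$. So (15) is available. Each resulting bracket has an entry that moves $i$, and an entry that moves $k$ at the start of each path.

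Divide every entry by $K$ to obtain (9). This multiplies each coefficient by at most $K^\ell$. Since $K\ge2$, all remaining constants are absorbed by a large enough $b$. ∎

*Proof of Lemma 3.* We use the word *available* for the present set $\mathcal V$. Take a spanning tree of $G$ rooted at a leaf. Label the root 1 and its only child 2, and let $p(j)$ be the parent of $j$. Use the coordinates

$$y_1=x_1,\qquad y_j=x_{p(j)}^{-1}x_j\quad(j\ge2).$$

In this proof, $W^j$ acts on the coordinate $y_j$. Left translations change only $y_1$. So the invariant fields are the combinations of $L_\xi^1$ and $P_a^j$, $j\ge2$, with coefficients depending on $y_2,\dots,y_N$. By the Fourier argument of Lemma 2, it suffices to show that $\phi L_\xi^1$ and $\phi P_a^j$ are available for $\phi=f_2(y_2)\cdots f_N(y_N)$.

Moving agent $j$ alone with velocity $x_j\xi$ gives the field

$$T_\xi^j=L_\xi^j-\sum_{c:\,p(c)=j}R_\xi^c .$$

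The set $\mathcal V$ contains $g(y_k)T_\xi^j$ whenever $k\ge2$ and $k$ is $j$ or a child of $j$.

We need one more identity. Let $S$ be a fixed nowhere vanishing field on $\mathcal M$, and let $v$ be a smooth function. Put $h=Sv$, $\mu=Sh$ and $W'=2\mu W-(Wh)S$. Since $[S,vS]=hS$,

$$[S,hW']-\big[[S,vS],W'\big]=\mu W'+(W'h)S=2\mu^2W .$$

By the flow-box theorem and compactness, there are finitely many $v$ whose functions $\mu$ have no common zero. Apply the identity to $W/(2\sum\mu^2)$ and sum over these $v$. This gives the following rule.

$(\ast)$ Let $k\ne c$. If $W^c$ and $g(y_k)[S,W]^c$ are available for variable $g$ and $W$, then so is $g(y_k)W^c$.

We now work from the leaves toward the root, showing that $W^j$ is available for every $j\ge2$. Suppose this holds for all children of a vertex $j$; the assumption is empty if $j$ has no children. Let $k\ge2$ be $j$ or a child of $j$. For a child $c\ne k$,

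$$\big[g(y_k)T_\xi^j,\;W^c\big]=-g(y_k)[R_\xi,W]^c .$$

For $\xi\ne0$ the field $R_\xi$ vanishes nowhere, so $g(y_k)W^c$ is available by $(\ast)$. For $c=k$, it is available by assumption. Adding $\sum_cg(y_k)R_\xi^c$ to $g(y_k)T_\xi^j$ shows that $g(y_k)L_\xi^j$ is available.

If $j\ge2$, take $k=j$ and let $\xi$ run through a basis of $\mathfrak g$. This shows that $W^j$ is available and completes the induction. If also $k$ is a child of $j$, bracketing $g(y_k)L_\xi^j$ with $W^j$ and using $(\ast)$ shows that $g(y_k)W^j$ is available.

We have obtained all pairwise fields in the coordinates $y_2,\dots,y_N$, in both directions along the tree with its root removed. That tree is connected, so the proof of Lemma 2 makes $\phi P_a^j$ available for $j\ge2$. Finally, $g(y_2)L_\xi^1$ is available by the step for $j=1$, and (5) gives

$$n\,\phi L_\xi^1=\sum_a\big[\phi P_a^2,\;u_a(y_2)L_\xi^1\big].$$

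So $\phi L_\xi^1$ is available as well. ∎

## V. Examples

We report no simulations. The following two scenarios spell out what the theorems give in familiar settings.

### A. Scenario 1 (Attitude Averaging on a Ring)

Take $\mathcal M=SO(3)$ with its bi-invariant metric, and an undirected ring of $N\ge12$ agents. By Theorem 3, no time-invariant $C^1$ protocol computes the RCM, however small the ball containing the data. By Theorem 1(b), a smooth periodic protocol using only the relative attitudes of neighbors computes the global RCM for almost every initial configuration.

The positive result covers every connected group considered in [5]. A connected Lie group with a bi-invariant metric splits isometrically as a compact group times a Euclidean space; see [17]. One applies Theorem 1(b) to the first factor and linear consensus to the second.

### B. Scenario 2 (Covariance Matrices)

Take the positive definite matrices of a fixed size at least two, with the affine-invariant metric. Here $r^*=\infty$, so all data are regular. Given positive lower and upper bounds on the eigenvalues of the data, Theorem 1(c) provides a periodic protocol that reaches the exact Karcher mean at a linear rate. Each agent holds a single matrix, and the network may be any strongly connected directed graph.

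## VI. Conclusions

Average consensus without memory extends to Riemannian manifolds once the protocol may depend periodically on time. On compact manifolds it reaches the global RCM from almost all data. On curved spaces and networks of diameter at least six, the time dependence is necessary. The positive result follows from a general fact: a strongly connected network can carry out exactly any transformation of its joint state that a centralized smooth flow can.

Our construction gives no useful bound on the gains or on the design cost as $N$ grows. It remains open whether these can be polynomial in $N$, whether all agents can use the same rule, and which graphs of diameter less than six admit a time-invariant protocol.
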